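\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Same noise, independent errors: the synchronization threshold of stochastic inertial dynamics with Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth convex function on $\R^d$ by an inertial system with a Tikhonov term $\eps(t)x$, damping $\delta\sqrt{\eps(t)}$ and additive noise of size $\sigma(t)$. We ask whether runs that share the noise forget their initial points. For every objective with a nondegenerate minimizer we determine the noise level at which this stability is lost. For a generic objective the level is $\sigma\asymp\sqrt\eps$. Below it, the runs synchronize. Above it, there is a range in which they still converge almost surely, but the normalized errors of any number of runs are, in time average, independent Gaussian vectors, however close their distinct initial points are. For power laws we obtain the exact asymptotics of the logarithm of the derivative with respect to the initial point, which explodes at a stretched exponential rate. The same transition occurs during the selection of the minimum norm point from a half-line of minimizers, even for noise with $\int t^2\sigma(t)^2dt<+\infty$.
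\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be smooth and convex with Lipschitz gradient, and let $x^*$ be the solution of minimum norm of the problem
\[
\min_{x\in\R^d}f(x).
\]
For noisy gradients, Schindler~\cite{S} approaches $x^*$ by means of the system
\begin{equation}\label{eq:sys}\tag{S-TRIGS}
\begin{cases}
dX(t)=Y(t)\,dt\\
dY(t)=\big(-\delta\sqrt{\eps(t)}\,Y(t)-\nabla f(X(t))-\eps(t)X(t)\big)dt+\sigma_X(t)\,dW(t)
\end{cases}
\end{equation}
on $[t_0,+\infty)$. Here $t_0,\delta>0$, $W$ is a standard Brownian motion and $\eps(t)$ decreases to $0$. For $\eps(t)=t^{-r}$ with $0<r<2$, almost sure convergence and rates are obtained in~\cite{S} under a stretched exponential integrability condition on $\sigma_X$.

One purpose of Tikhonov regularization is to make the outcome insensitive to the starting point. The first order system $dX=-(\nabla f(X)+\eps X)dt+\sigma_XdW$, studied in~\cite{MFA,GPS}, does this at any level of additive noise: by monotonicity, two runs with the same noise approach each other at least like $\exp(-\int\eps)$. Our aim is to find out when inertia preserves such stability. Convergence theorems do not decide this, since they only say that two runs are as close to each other as they are to $x^*$.

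Let $\Phi_t$ be the random solution map of~\eqref{eq:sys}, and suppose that $\nabla^2f(x^*)$ is positive definite. Take $\sigma_X(t)=\sigma(t)\Sigma$ with $\Sigma$ invertible, and put
\[
\gamma:=\delta\sqrt\eps,\qquad s(t):=\int_{t_0}^t\gamma,\qquad T:=\frac{\sigma^2}{\gamma}.
\]
We assume that the temperature $T$ tends to $0$ in a regular way. Every run then converges almost surely, and $\sqrt T$ is the scale of its error. Let $k\in\{3,4,\dots,\infty\}$ be the degree of the first anharmonic term in the Birkhoff normal form of $\ddot x+\nabla f(x)=0$ at $x^*$. Theorem~\ref{thm:threshold} shows that for every such $f$, almost surely,
\[
\frac{\log\|D\Phi_t\|}{s(t)}\longrightarrow
\begin{cases}
-\frac12&\text{if }T^{(k-2)/2}/\gamma\to0,\\
+\infty&\text{if }T^{(k-2)/2}/\gamma\to+\infty.
\end{cases}
\]
In the first case any two runs synchronize, and their distance is $o(\sqrt T)$. For generic $f$ we have $k=4$, so the threshold is $\sigma\asymp\sqrt\eps$, whereas $T\to0$ only requires $\sigma\ll\eps^{1/4}$. Our main result, Theorem~\ref{thm:indep}, describes the range in between. There, \emph{any $n$ runs with distinct initial points and the same noise have, in time average, the joint law of $n$ runs with independent noises}. The limit law of a single run is the same on both sides of the threshold.

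We then specialize to $\eps=t^{-r}$ and $\sigma=t^{-q}$. For generic $f$, $0<r<2$ and $\frac r4<q<\frac r2$, Theorem~\ref{thm:power} gives
\[
\log\|D\Phi_t\|\sim C\,t^{1+\frac r6-\frac{4q}3}\quad\text{a.s.}
\]
and identifies the deterministic constant $C>0$. Theorem~\ref{thm:halfline} locates the transition for an objective with a half-line of minimizers, where the Tikhonov term itself creates the unstable oscillator.

The deterministic version of~\eqref{eq:sys} is due to Attouch and L\'aszl\'o~\cite{AL}; see also~\cite{ABCR}. Stochastic versions of the unregularized equation of Su, Boyd and Cand\`es~\cite{SBC} are analysed in~\cite{MFAO,BS}. These works concern convergence and its rate. The closest stability result in optimization is that of Attia and Koren~\cite{AK}. Given a perturbation of the initial point, they construct a convex function on which Nesterov's method amplifies it exponentially. Their function is built along the trajectory. The instability found here occurs for generic objectives and almost every noise path, and it persists while the trajectory converges.

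The mechanism is known as shear-induced chaos~\cite{LY}: noise changes the amplitude of an oscillation, and the amplitude changes its frequency. Lyapunov exponents produced in this way were studied for oscillators in~\cite{BG,AIN,B26}, for the Hopf normal form in~\cite{CE,B23} and for an Euler triad in~\cite{triad}. Bedrossian, Blumenthal and Punshon-Smith~\cite{BBP} treat weakly damped systems in any dimension under a hypoellipticity condition. These are results on the linearization of autonomous equations in a stationary regime, which~\eqref{eq:sys} does not have.

We borrow three ideas from this literature. The first, from~\cite{BBP}, is that slow growth of the derivative forces regularity of the statistics of tangent directions, which the shear of a homogeneous vector field forbids. We replace their Fisher information identity by a pathwise argument that needs neither stationarity nor a hypoellipticity condition on the tangent process. The second is the rescaling of Pinsky and Wihstutz~\cite{PW}, which gives the cube root laws in~\cite{BG,B23,triad}. The third is that a positive exponent repels pairs of trajectories from the diagonal~\cite{BSt}.

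We do not decide the borderline case $T^{(k-2)/2}\asymp\gamma$, and we prove independence for time averages only.

\section{Results for general regularization and noise parameters}\label{sec:general}

Throughout this section we assume
\begin{equation}\label{eq:A}\tag{A}
\begin{cases}
f\in\mathcal C^\infty(\R^d)\text{ is convex, }\nabla f\text{ is Lipschitz, }\nabla f(x^*)=0,\ \nabla^2f(x^*)=\diag(\omega_j^2),\ \omega_j>0;\\
\eps\in\mathcal C^1\text{ is positive and nonincreasing, }\eps(t)\to0,\text{ and }\frac{d}{dt}\eps(t)^{-1/2}\text{ is bounded.}
\end{cases}
\end{equation}
The diagonal form is only a choice of orthonormal basis. The letters $c,C$ denote positive constants that may change from line to line. With $\gamma$ and $s(t)$ as above, \eqref{eq:A} gives $|\dot\gamma|\le C\gamma^2$, $|\dot\eps|\le C\gamma^3$ and $\gamma\ge c/t$. In particular $s(t)\ge c\log(t/t_0)$.

\begin{defi}
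A positive $\mathcal C^1$ function $T$ is an admissible temperature if
\[
T=\mathcal O(t^{-\nu})\text{ for some }\nu>0,\qquad\gamma^4=o(T),\qquad-\frac{\dot T}{\gamma T}\to\ell\in[0,1).
\]
We always assume that $\sigma_X=\sqrt{\gamma T}\,\Sigma(t)$, with $T$ admissible and $\Sigma$ a bounded measurable function with values in $\R^{d\times d}$. The noise is nondegenerate if $\Sigma$ is constant and invertible.
\end{defi}

Subtracting $\int\sigma_XdW$ from $Y$ turns~\eqref{eq:sys} into an ordinary differential equation for each noise path. Hence solutions exist and are unique, and the map $\Phi_t:(X,Y)(t_0)\mapsto(X,Y)(t)$ is a diffeomorphism. Initial points are deterministic, and all trajectories are driven by the same $W$. We write $\varphi_t:=f+\frac{\eps(t)}2|\cdot|^2$ and denote the minimizer of $\varphi_t$ by $x_\eps$. Recall that $|x_\eps|\le|x^*|$.

\begin{lem}\label{lem:conv}
Almost surely, $(X(t),Y(t))\to(x^*,0)$.
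\end{lem}
\begin{proof}
We use the energy of~\cite{ABCR,S} with a small parameter $\lambda>0$. Put $u=X-x_\eps$, $V=Y+\lambda\gamma u$, $\phi=\varphi_t(X)-\varphi_t(x_\eps)$ and $\cE=\phi+\frac12|V|^2$. Then
\begin{align*}
\dot\phi&=\langle\nabla\varphi_t(X),Y\rangle+\tfrac12\dot\eps\,\big(|u|^2+2\langle u,x_\eps\rangle\big),\\
dV&=\big(-(1-\lambda)\gamma V+\lambda((1-\lambda)\gamma^2+\dot\gamma)u-\nabla\varphi_t(X)-\lambda\gamma\dot x_\eps\big)dt+\sigma_XdW.
\end{align*}
Strong convexity gives $\langle\nabla\varphi_t(X),u\rangle\ge\phi+\frac\eps2|u|^2$. The cross term is at most $C\lambda\gamma^2|u||V|\le\lambda\gamma\frac\eps2|u|^2+C'\lambda\gamma|V|^2$. For small $\lambda$ we obtain
\begin{equation}\label{eq:energy}
d\cE\le\Big(-\lambda\gamma\cE+|\dot\eps||x^*||X-x_\eps|+\gamma|\dot x_\eps|^2+\tfrac12\|\sigma_X\|_{HS}^2\Big)dt+\langle V,\sigma_XdW\rangle.
\end{equation}
This inequality holds for every convex $f\in\mathcal C^2$ that has a minimizer.

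Under~\eqref{eq:A}, the implicit function theorem gives $x_\eps-x^*=\mathcal O(\gamma^2)$ and $\dot x_\eps=\mathcal O(\gamma^3)$. Moreover $\phi\ge c\min\{|u|,|u|^2\}$ for large $t$, so $|u|\le C(\sqrt\cE+\cE)$. We pass to the time $s=s(t)$ and use $\gamma^4=o(T)$. For large $s$,
\begin{equation}\label{eq:energy2}
d\cE\le(-c\,\cE+CT)\,ds+dM,\qquad d\langle M\rangle\le CT\cE\,ds,
\end{equation}
where $M$ is a local martingale. By It\^o's formula and Young's inequality, the drift of $\cE^n$ is at most $-c\,\cE^n+C_nT^n$. For large $n$ we have $\int T^nds<+\infty$. By Theorem~\ref{thm:mart}(i), $\cE^n$ converges and is integrable in $s$, almost surely. Hence $\cE\to0$.
\end{proof}

From now on we use the time $s$ and the Brownian motion $dB=\sqrt\gamma\,dW$. Put $Z=(u,y):=(X-x_\eps,Y)$, $U(u):=f(x^*+u)-f(x^*)$ and $F(Z):=(y,-\nabla U(u))$. The system becomes
\begin{equation}\label{eq:red}
dZ=\big(\gamma^{-1}F(Z)-(0,y)+\varrho_s(Z)\big)ds+\big(0,\sqrt T\,\Sigma\,dB\big),
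\end{equation}
where $\varrho_s(Z)=-\gamma^{-1}\big(\dot x_\eps,\nabla\varphi_t(x_\eps+u)-\nabla U(u)\big)$. We have $\varrho_s(0)=\mathcal O(\gamma^2)$, and $D\varrho_s=\mathcal O(\gamma)$ on bounded sets. Therefore
\begin{equation}\label{eq:P}\tag{P}
\begin{cases}
\varrho_s(0)=o(\sqrt T),\quad D\varrho_s\to0\text{ uniformly near }0,\quad Z\to0\text{ a.s.};\\
\gamma\to0,\quad\frac{d\gamma}{ds}=\mathcal O(\gamma),\quad\frac{d\log T}{ds}\to-\ell,\quad T^n=\mathcal O(\min\{\gamma,1/s\})\text{ for some }n.
\end{cases}
\end{equation}
Apart from that of Theorem~\ref{thm:threshold}(ii), the proofs below use only~\eqref{eq:P} and the form of~\eqref{eq:red} near $Z=0$.

\begin{lem}\label{lem:mom}
Almost surely, for all $n\ge1$ and $\vartheta>0$,
\[
\int_0^S|T^{-1/2}Z|^n\,ds=\mathcal O(S)\qquad\text{and}\qquad|T^{-1/2}Z|=\mathcal O(s^\vartheta).
\]
\end{lem}
\begin{proof}
Let $\mathcal V=U(u)+\frac12|y|^2+\frac\gamma2\langle u,y\rangle$. Since $\langle u,\nabla U\rangle=2U+\mathcal O(|u|^3)$, the drift of $\mathcal V$ near $0$ is
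\[
-\mathcal V+\mathcal O(|Z|^3)+o(1)|Z|^2+\mathcal O(T).
\]
Put $h=\mathcal V/T$. As $\ell<1$, there are $s_0$ and $\rho_0$ such that, for $s\ge s_0$, $|Z|\le\rho_0$ and $n\ge2$,
\[
h\asymp|Z|^2/T,\qquad dh^n\le(-ch^n+C_n)\,ds+dM_n,\qquad d\langle M_n\rangle\le C_nh^{2n-1}ds.
\]
Fix an integer $s_1\ge s_0$, and let $\tau$ be the first time $s\ge s_1$ with $|Z|\ge\rho_0$. Taking expectations gives $\E\int_{s_1}^{S\wedge\tau}h^nds=\mathcal O(S)$ for every $n$. So $M_n$, started at $s_1$ and stopped at $\tau$, has expected bracket $\mathcal O(S)$, and it is $o(S)$ by Theorem~\ref{thm:mart}(ii). On $\{\tau=\infty\}$ we conclude that $h(S)^n+c\int_{s_1}^Sh^nds=\mathcal O(S)$. Since $Z\to0$, almost surely $\tau=\infty$ for some $s_1$.
\end{proof}

We identify $\R^{2d}$ with $\CC^d$ through
\[
\Psi_0(u,y)_j:=\omega_j^{1/2}u_j-i\omega_j^{-1/2}y_j.
\]
On $\CC^d$ and on $\CC$ we use the real inner product $\langle z,w\rangle=\re\sum_j\bar z_jw_j$. The actions are $I_j=\frac12|z_j|^2$, and $H_2=\sum_j\omega_jI_j$. The field $i\nabla H_2$ generates the rotations $z_j\mapsto e^{i\omega_j\tau}z_j$, whose closure is a compact torus $\TT$ of unitary maps. Theorem~\ref{thm:birkhoff} provides the Birkhoff normal form $H_2+K_3+K_4+\cdots$ of $F$, where $K_j$ is a $\TT$-invariant homogeneous polynomial of degree $j$.

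\begin{defi}
The order $k$ is the least $j\ge3$ with $K_j\ne0$, and the shear parameter is $\kappa:=T^{(k-2)/2}/\gamma$. If all $K_j$ vanish, we put $k=\infty$ and $\kappa=0$.
\end{defi}

Choose $m\ge4$ with $T^{(m-1)/4}=o(\gamma)$, and with $m\ge k$ if $k$ is finite. Let $\Psi$ be the map that normalizes $F$ up to degree $m$. Cutting off $\Psi-\Psi_0$ outside a small ball makes $\Psi$ a global bi-Lipschitz diffeomorphism with bounded derivatives. Set
\[
z:=T^{-1/2}\Psi(Z),\qquad\mathcal D_s:=\{|z|\le T^{-1/4}\}.
\]
By Lemma~\ref{lem:mom}, almost surely $z\in\mathcal D_s$ for large $s$, and $z-T^{-1/2}\Psi_0Z\to0$.

\begin{lem}\label{lem:normal}
The process $z$ satisfies
\begin{equation}\label{eq:N}
dz=\frac i\gamma\nabla\Big(H_2+\sum_{j=3}^mT^{\frac{j-2}2}K_j\Big)(z)\,ds+\beta_s(z)\,ds+G_s(z)\,dB,
\end{equation}
where $\beta_s(0)\to0$ and $\sup_{\mathcal D_s}\big(\|D\beta_s-\beta\|+\|G_s-G\|+\|DG_s\|\big)\to0$. Here
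\[
\beta z:=\tfrac\ell2z-i\im z,\qquad G:=-i\diag(\omega_j^{-1/2})\,\Sigma.
\]
\end{lem}
\begin{proof}
Apply It\^o's formula, and note that $Z=\Psi^{-1}(\sqrt Tz)\to0$ uniformly on $\mathcal D_s$. We find $G_s=D\Psi(Z)(0,\Sigma)$, whose derivative in $z$ is $\mathcal O(\sqrt T)$. The drift $\beta_s$ has five terms. The scaling term $-\frac12\frac{d\log T}{ds}z$ and the friction term $-T^{-1/2}D\Psi(Z)(0,y)$ vanish at $0$, and the derivative of their sum tends to $\beta$. The term $T^{-1/2}D\Psi(Z)\varrho_s(Z)$ and the It\^o correction tend to $0$ at $z=0$, and their derivatives tend to $0$ uniformly. Finally, the remainder of the normal form vanishes at $0$ and has derivative $\mathcal O(\gamma^{-1}|\sqrt Tz|^{m-1})=\mathcal O(\gamma^{-1}T^{(m-1)/4})=o(1)$.
\end{proof}

We consider finitely many trajectories at a time. We write $\mathcal O^*(h)$ for a process that almost surely, for large $s$, is bounded by $h$ times a polynomial in the norms $|z|$ of these trajectories. We write $o^*(h)$ for $o(1)\mathcal O^*(h)$. By Lemma~\ref{lem:mom}, the time average $\lim_{S\to\infty}S^{-1}\int_0^S(\cdot)\,ds$ of an $o^*(1)$ process is zero. Together with Theorem~\ref{thm:mart}(ii), the same lemma gives the following rule:
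\begin{equation}\label{eq:rule}
\text{if an It\^o process and its diffusion coefficient are $\mathcal O^*(1)$, its drift has time average $0$ a.s.}
\end{equation}

Let $\Xi$ consist of these trajectories, and possibly of further variables with values in a compact space. A \emph{limit measure} of $\Xi$ is a weak limit of $S^{-1}\int_1^S\delta_{\Xi(s)}ds$ along a sequence $S\to\infty$. It depends on the sample. By Lemma~\ref{lem:mom}, every sequence has a subsequence along which the limit exists, and continuous functions of polynomial growth pass to the limit. We apply~\eqref{eq:rule} to countably many test functions and extend by density. Hence our statements hold for all limit measures simultaneously, outside one null set.

The flag of an invertible real $2d\times2d$ matrix is the chain $\cF=(\cF_1\subset\dots\subset\cF_{2d})$, where $\cF_j$ is spanned by the first $j$ columns. Flags form a compact manifold. A flow on $\CC^d$ acts on pairs $(z,\cF)$ through its derivative.

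\begin{lem}\label{lem:inv}
Let $\Xi=(z^1,\dots,z^n)$, or let $\Xi=(z,\cF)$ with $\cF$ the flag of a matrix solution of the linearization of~\eqref{eq:N}. Every limit measure $\mu$ of $\Xi$ is $\TT$-invariant. If $\kappa\to\infty$, it is also invariant under the flow of $i\nabla K_k$.
\end{lem}
\begin{proof}
Let $L_2$ and $L_k$ be the generators of the flows of $i\nabla H_2$ and $i\nabla K_k$ acting on $\Xi$. The second flow preserves $H_2$, so it is complete, and it commutes with $\TT$. For $\psi\in\mathcal C_c^\infty$, the drift of $\gamma\psi(\Xi)$ is $L_2\psi+o(1)$. Thus $\int L_2\psi\,d\mu=0$ by~\eqref{eq:rule}, which is the first claim.

Let $\bar\psi$ be the average of $\psi$ over $\TT$, so that $L_2\bar\psi=0$. If $\kappa\to\infty$, the drift of $\kappa^{-1}\bar\psi(\Xi)$ is $L_k\bar\psi+o(1)$, because $d\kappa/ds=\mathcal O(\kappa)$. Hence $\int L_k\psi\,d\mu=\int L_k\bar\psi\,d\mu=0$.
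\end{proof}

We can now locate the threshold. No nonresonance assumption is needed.

\begin{thm}\label{thm:threshold}
Let $\zeta\ne\zeta'$ be initial points and let $v_0\in\R^{2d}\setminus\{0\}$.
\begin{enumerate}[(i)]
\item If $\kappa\to0$, then almost surely
\begin{equation}\label{eq:sync}
\lim_{t\to\infty}\frac{\log|\Phi_t(\zeta')-\Phi_t(\zeta)|}{s(t)}=\lim_{t\to\infty}\frac{\log|D\Phi_t(\zeta)v_0|}{s(t)}=-\frac12.
\end{equation}
In particular $|\Phi_t(\zeta')-\Phi_t(\zeta)|=o(\sqrt T)$.
\item If the noise is nondegenerate and $\kappa\to\infty$, then almost surely
\begin{equation}\label{eq:chaos}
\lim_{t\to\infty}\frac{\log\|D\Phi_t(\zeta)\|}{s(t)}=+\infty.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $w$ be either the difference $z'-z$ or the tangent vector $T^{-1/2}D\Psi(Z)D\Phi_tv_0$. It never vanishes. Since $\mathcal D_s$ is convex and $\kappa\to0$, Lemma~\ref{lem:normal} gives in both cases
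\[
dw=\big(\gamma^{-1}i\diag(\omega_j)w+\beta w+o^*(|w|)\big)ds+o^*(|w|)\,dB.
\]
Consequently
\[
d\log|w|=\Big(\frac{\ell-1}2+\frac{\re\sum_jw_j^2}{2|w|^2}+o^*(1)\Big)ds+o^*(1)\,dB.
\]
Up to $o^*(1)$, the middle term is the drift of $\gamma|w|^{-2}\im\sum_jw_j^2/(4\omega_j)$. By~\eqref{eq:rule} it has time average zero, so $s^{-1}\log|w|\to(\ell-1)/2$. The norms in~\eqref{eq:sync} are comparable to $\sqrt T|w|$, and $s^{-1}\log T\to-\ell$. This proves (i).

(ii) We show that failure of~\eqref{eq:chaos} produces a limit measure that is regular in $z$, and that no such measure exists.

\emph{Step 1: a volume inequality.} Let $A$ be an invertible matrix solution of the linearization of~\eqref{eq:red}. Start $\mathbf x=(Z,A)$ at time $s=1$ from $\mathbf x_1\in\R^{2d}\times GL_{2d}(\R)$, and let $\cF$ be the flag of $D\Psi(Z)A$. The drift of~\eqref{eq:red} has divergence $-d$, so the drift of $\mathbf x$ has divergence $-d(2d+1)$.

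Fix $j\le d$ and $\psi\in\mathcal C_c^\infty$ with $|\psi|\le1$. Let $\psi_s(\mathbf x)$ denote $\psi(z,\cF)$ as a function of $\mathbf x$. With $h_j:=\Psi_0(0,e_j)$, the chain rule gives, uniformly in $\mathbf x$,
\begin{equation}\label{eq:div}
\sqrt T\,\partial_{y_j}\psi_s=\partial_z\psi[h_j]+\mathcal O(\sqrt T).
\end{equation}
Add the drift $\sqrt T\psi_s$ to the equation for $y_j$. For each noise path, the modified solution map $\mathbf x_1\mapsto\mathbf x(S)$ is injective. By Liouville's formula its Jacobian is
\[
J_S=\exp\int_1^S\big(\sqrt T\,\partial_{y_j}\psi_s(\mathbf x(s))-d(2d+1)\big)ds.
\]
Thus $\int1_{\mathcal B}(\mathbf x(S))J_S\,d\mathbf x_1\le|\mathcal B|$ for every Borel set $\mathcal B$. We take expectations and remove the added drift by Girsanov's theorem. For the \emph{original} process this yields
\begin{equation}\label{eq:vol}
\int\E_{\mathbf x_1}\Big[1_{\mathcal B}(\mathbf x(S))\,J_S\,e^{M_S-\frac12\langle M\rangle_S}\Big]d\mathbf x_1\le|\mathcal B|,\qquad M_S=\int_1^S\psi_s\,\langle\Sigma^{-1}e_j,dB\rangle.
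\end{equation}

\emph{Step 2: slow growth implies regularity.} For positive integers $R$ and large integers $n$, put $S_n=s(n)$ and $\mathcal B_n=\{|Z|\le e^{RS_n},\ \|A\|\le e^{RS_n}\}$. Since $S_n\ge c\log(n/t_0)$, there is $R'$, independent of $\psi$, with $\sum_n|\mathcal B_n|e^{-R'S_n}<\infty$. Apply Markov's inequality and the Borel--Cantelli lemma to~\eqref{eq:vol}. For almost every $\mathbf x_1$, almost surely,
\[
\log J_{S_n}+M_{S_n}-\tfrac12\langle M\rangle_{S_n}\le R'S_n\quad\text{for all large $n$ with }\mathbf x(S_n)\in\mathcal B_n.
\]
Here $\langle M\rangle_S\le\|\Sigma^{-1}\|^2S$ and $M_S=o(S)$. By~\eqref{eq:div}, along these $n$,
\begin{equation}\label{eq:bv}
\limsup\frac1{S_n}\int_1^{S_n}\partial_z\psi[h_j]\,ds\le C_R,
\end{equation}
with $C_R$ independent of $\psi$.

For the trajectory issued from $\zeta$, the law of $Z$ at $s=1$ has a density. Indeed, by Girsanov's theorem the law of $(X,Y)$ is absolutely continuous with respect to that of the solution of $dX=Ydt$, $dY=\sigma_XdW$, whose value at a time $t>t_0$ is a nondegenerate Gaussian vector. If we let $A(1)$ be an independent Gaussian matrix, then~\eqref{eq:bv} holds almost surely for this trajectory.

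Consider a sample, outside the null sets above, for which~\eqref{eq:chaos} fails. The quantities $\log\|A\|$ and $\log\|D\Phi_t\|$ differ by a bounded amount, and they vary by $\mathcal O(1)$ on intervals $n\le t\le n+1$. So for some $R$ we have $\mathbf x(S_n)\in\mathcal B_n$ infinitely often. Let $\mu$ be a limit measure of $(z,\cF)$ along these $S_n$. By~\eqref{eq:bv},
\[
\Big|\int\partial_z\psi[h]\,d\mu\Big|\le C|h|\,\|\psi\|_\infty\qquad(\psi\in\mathcal C_c^\infty)
\]
for $h=h_1,\dots,h_d$. The $\TT$-orbits of these vectors span $\CC^d$ over $\R$, so by Lemma~\ref{lem:inv} the bound holds for all $h$. Translation of $z$ by $h$ therefore changes $\mu$ by at most $C|h|$ in total variation. Averaging over small $h$ shows that
\begin{equation}\label{eq:ac}
\mu(E)=0\quad\text{if $E$ is Borel and $\{z:(z,\cF)\in E\}$ is Lebesgue null for every }\cF.
\end{equation}

\emph{Step 3: shear.} Write $K=K_k$ and $\mathcal N=\{v:\langle\nabla K(z),v\rangle=0\text{ for all }z\}$. This is a proper real subspace. It is $\TT$-invariant, hence invariant under $i\diag(\omega_j)$. Since all $\omega_j$ are positive, multiplication by $i$ is a real polynomial in $i\diag(\omega_j)$, so $\mathcal N$ is a complex subspace. The orthogonal projection $P$ onto $\mathcal N^\perp$ thus commutes with $i$, and $\nabla^2K=P\,\nabla^2K\,P$. It follows that the linearized flow of $i\nabla K$ fixes $\mathcal N$ pointwise and commutes with $P$.

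Given $\cF$, let $l$ be the least index with $\cF_l\not\subset\mathcal N$. Then $P\cF_l$ is a line, and the flow transports it along with $\cF$. Let $v$ span this line, and put
\[
b(z,\cF):=\frac{\langle iz,v\rangle}{\langle\nabla K(z),v\rangle}.
\]
For fixed $\cF$ the denominator is a nonzero polynomial in $z$. By~\eqref{eq:ac}, $b$ is defined and finite $\mu$-almost everywhere. Along the flow $\frac{dz}{d\tau}=i\nabla K$, $\frac{dv}{d\tau}=i\nabla^2K\,v$, the denominator is constant. By Euler's identity,
\[
\frac d{d\tau}\langle iz,v\rangle=-\langle\nabla K,v\rangle+\langle z,\nabla^2K\,v\rangle=(k-2)\langle\nabla K,v\rangle.
\]
So the flow adds $(k-2)\tau$ to $b$. By Lemma~\ref{lem:inv}, the law of $b$ under $\mu$ is then a translation invariant probability measure on $\R$, which is impossible.
\end{proof}

We turn to the nonlinear behaviour above the threshold. If the $\omega_j$ are rationally independent, then $\TT$ consists of all coordinatewise rotations and every $K_j$ is a polynomial in $I$. In particular $K_3=0$ and $K_4=\frac12\langle I,QI\rangle$ for a symmetric matrix $Q$. For the rest of this section we assume that the noise is nondegenerate and that
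\begin{equation}\label{eq:G}\tag{G}
\omega_1,\dots,\omega_d\text{ are rationally independent, and $Q$ is invertible and has no zero entry.}
\end{equation}
Then $k=4$ and $\kappa=T/\gamma$. Adding a multiple of $u_j^2u_l^2$ to $U$ shifts the entry $Q_{jl}=Q_{lj}$ proportionally and leaves the others unchanged. Hence~\eqref{eq:G} holds for Lebesgue almost every choice of the derivatives of $f$ of orders two to four at $x^*$. For $d=1$ it only says that $Q\ne0$, and the classical formula for the anharmonic frequency shift reads
\begin{equation}\label{eq:Q}
Q=\frac{3U''U''''-5(U''')^2}{24(U'')^2}\bigg|_{u=0}.
\end{equation}

Put $c_{jl}:=(\Sigma\Sigma^\top)_{jl}/\sqrt{\omega_j\omega_l}$. Let $\cG$ be the centred Gaussian law on $\R^{2d}$ with independent coordinates and
\[
\operatorname{Var}y_j=\omega_j^2\operatorname{Var}u_j=\frac{(\Sigma\Sigma^\top)_{jj}}{2(1-\ell)}.
\]
Viewed on $\CC^d$, it has independent uniform phases and independent exponential actions with means $c_{jj}/(2(1-\ell))$.

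\begin{lem}\label{lem:gauss}
The only limit measure of a single trajectory $z$ is $\cG$. Suppose that $\kappa\to\infty$, and let $\mu$ be a limit measure of $(z^1,\dots,z^n)$ such that
\begin{equation}\label{eq:detuned}
\big(Q(I^\alpha-I^{\alpha'})\big)_j\ne0\quad\mu\text{-a.e., for all $j$ and all }\alpha\ne\alpha'.
\end{equation}
Then $\mu=\cG^{\otimes n}$.
\end{lem}
\begin{proof}
The Hamiltonian part of~\eqref{eq:N} preserves the actions, so
\begin{equation}\label{eq:I}
dI_j=\big(\ell I_j-(\im z_j)^2+\tfrac12c_{jj}+o^*(1)\big)ds-\omega_j^{-1/2}\im z_j\,(\Sigma\,dB)_j+o^*(1)\,dB.
\end{equation}
We take conditional means under $\mu$ given all the actions. By $\TT$-invariance, $\im z_j^\alpha\im z_l^{\alpha'}$ has conditional mean $0$ if $j\ne l$. If $j=l$, it has the conditional mean of $\frac12\re(z_j^\alpha\bar z_j^{\alpha'})$, which is $I_j^\alpha$ for $\alpha=\alpha'$. For $\alpha\ne\alpha'$ this mean vanishes by~\eqref{eq:detuned} and Lemma~\ref{lem:inv}. Indeed, the flow of $i\nabla K_4$ fixes the actions and multiplies $z_j^\alpha\bar z_j^{\alpha'}$ by $\exp(i\tau(Q(I^\alpha-I^{\alpha'}))_j)$.

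Applying~\eqref{eq:rule} to a polynomial $\psi$ in the actions therefore gives
\[
\int\sum_{\alpha,j}\Big(\frac{c_{jj}}2\big(I_j^\alpha\partial_{I_j^\alpha}^2+\partial_{I_j^\alpha}\big)-(1-\ell)I_j^\alpha\partial_{I_j^\alpha}\Big)\psi\,d\mu=0.
\]
This determines the moments of the actions by induction on the total degree. They are the moments of the stated product of exponential laws, which is determined by its moments.

For $n=1$ the phases are uniform by $\TT$-invariance. For general $n$, the $nd$ frequencies $(QI^\alpha)_j$ have a joint density, so they are almost surely rationally independent. Invariance under the flow of $i\nabla K_4$ then makes the phases independent and uniform given the actions.
\end{proof}

To verify~\eqref{eq:detuned} we must show that two trajectories do not stay together. Suppose that $\kappa\to\infty$, and put $\eta:=\kappa^{-1/3}$. For trajectories $z\ne z'$ define
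\[
w:=z'-z,\qquad a_j:=\frac{I_j'-I_j}\eta=\frac1\eta\Big\langle\frac{z_j+z_j'}2,w_j\Big\rangle,\qquad N:=\sqrt{|w|^2+|a|^2},\qquad\xi=(\hat w,\hat a):=\frac{(w,a)}N.
\]
We treat the \emph{tangent case} at the same time. There $z'=z$, $w$ is a nonzero solution of the linearization of~\eqref{eq:N}, and $a_j=\eta^{-1}\langle z_j,w_j\rangle$.

The Hamiltonian part of~\eqref{eq:N} is $i\Theta_j(I)z_j$, where $\Theta(I)=\gamma^{-1}\omega+\kappa(QI+TP_s(I))$ and $P_s$ is a polynomial map of bounded degree with bounded coefficients. Since $\kappa\eta=\eta^{-2}$, Lemma~\ref{lem:normal} gives in both cases
\begin{equation}\label{eq:wa}
\begin{aligned}
dz_j&=\big(i\Theta_j(I)z_j+\mathcal O^*(1)\big)ds+\mathcal O^*(1)\,dB,\\
dw_j&=\big(i\Theta_j(I)w_j+\eta^{-2}\big[i(Qa)_jz_j'+o^*(|a|)\big]+\mathcal O^*(|w|)\big)ds+o^*(|w|)\,dB,\\
\eta\,da_j&=\mathcal O^*(|w|)\,ds-\omega_j^{-1/2}\im w_j\,(\Sigma\,dB)_j+o^*(|w|)\,dB.
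\end{aligned}
\end{equation}
In the last line we also used $d\eta/ds=\mathcal O(\eta)$ and $\eta|a|=\mathcal O^*(|w|)$.

Let $\TT$ act on $z$, $z'$ and $w$ simultaneously, and let $\partial$ denote the derivative in $(w,a)$. We call a function $\Upsilon(z,w,a)$, smooth for $N>0$, a \emph{test function} if it is $\TT$-invariant and
\[
|\partial_z\Upsilon|+|\partial_z^2\Upsilon|+N|\partial\Upsilon|+|w||\partial_z\partial\Upsilon|+|w|^2|\partial^2\Upsilon|
\]
is bounded by a polynomial in $|z|$. Examples are $\log N$ and the $\TT$-invariant functions $\psi(z,\xi)$ of class $\mathcal C_c^\infty$. The terms $i\Theta_j$ do not act on test functions, so It\^o's formula and~\eqref{eq:wa} give
\begin{equation}\label{eq:ito}
\eta^2\,d\Upsilon=\big(\cL\Upsilon+o^*(1)\big)ds+o^*(1)\,dB,
\end{equation}
where
\[
\cL\Upsilon:=\sum_j(Qa)_j\,\partial_{w_j}\Upsilon[iz_j']+\frac12\sum_{j,l}c_{jl}\im w_j\im w_l\,\partial_{a_j}\partial_{a_l}\Upsilon.
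\]
If in addition $\Upsilon=\mathcal O^*(1)$, then~\eqref{eq:rule}, applied to $\eta^2\Upsilon$, shows that
\begin{equation}\label{eq:zero}
\cL\Upsilon\text{ has time average }0.
\end{equation}
Note that $\cL\log N$ and $\cL\psi$ are continuous functions of $(z,z',\xi)$ of polynomial growth.

Near the diagonal, $\cL$ reduces to the generator of a linear equation. For $I\in(0,\infty)^d$, let $\Lambda(I)$ be the top Lyapunov exponent of
\begin{equation}\label{eq:model}
d\theta=Qa\,d\tau,\qquad da_j=\sqrt{c_{jj}I_j}\;\theta_j\,dB_j(\tau),\qquad(\theta,a)\in\R^d\times\R^d.
\end{equation}

\begin{lem}\label{lem:model}
We have $\Lambda(I)>0$ for all $I\in(0,\infty)^d$. Put $z'=z$ in $\cL$. Let $\mu_0$ be a $\TT$-invariant measure on the pairs $(z,\xi)$ whose $z$-marginal is at most $\cG$. Suppose that $\langle z_j,\hat w_j\rangle=0$ holds $\mu_0$-a.e. for all $j$, and that $\int\cL\psi\,d\mu_0=0$ for all $\TT$-invariant $\psi(z,\xi)$ of class $\mathcal C_c^\infty$. Then
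\[
\int\cL\log N\,d\mu_0=\int\Lambda(I)\,d\mu_0.
\]
\end{lem}
\begin{proof}
Let $E_0(\theta,a)=(Qa,0)$ and $E_j(\theta,a)=(0,\theta_je_j)$. These matrices have square zero. Hence the It\^o and Stratonovich forms of~\eqref{eq:model} agree, and the solution matrix at time $1$ has determinant $1$. By the support theorem, the support of its law contains $e^{xE_j}e^{E_0}$ for all $x\in\R$; take controls concentrated near time $1$. The group generated by the support therefore contains $e^{E_0}$ and all $e^{xE_j}$, and it is not compact.

Suppose that this group preserves a finite union of nonzero subspaces, and let $\mathcal W$ be a maximal one among them. Then $\mathcal W$ is invariant under the connected groups $\{e^{xE_j}\}$ and under some power $e^{nE_0}=\mathrm{Id}+nE_0$ with $n\ge1$. So it is invariant under $E_0,\dots,E_d$. Since $Q$ is invertible, $\mathcal W$ contains a vector with $\theta\ne0$. It then contains some $(0,e_j)$, and hence $(Qe_j,0)$. As $Q$ has no zero entry, it contains every $(0,e_l)$ and every $(Qe_l,0)$. Thus $\mathcal W=\R^{2d}$. Theorem~\ref{thm:furst} applies and gives $\Lambda(I)>0$.

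For $\mu_0$-almost every point, all $I_j$ are positive and $w_j=i\theta_jz_j$ with $\theta_j=\langle iz_j,w_j\rangle/|z_j|^2$. By $\TT$-invariance we may replace $\im w_j\im w_l$ in the integrals by $\frac12\delta_{jl}|w_j|^2=\delta_{jl}I_j\theta_j^2$. This turns $\cL$ into the generator of~\eqref{eq:model}.

Take for $\psi$ the product of a function in $\mathcal C_c^\infty((0,\infty)^d)$ of $I$ and a smooth function of the direction of $(\theta,a)$. A $\TT$-invariant cutoff, equal to $1$ near the set where all $\langle z_j,\hat w_j\rangle$ vanish, makes $\psi$ smooth everywhere. We find that for almost every $I$, the conditional law of the direction of $(\theta,a)$ is annihilated by the generator of~\eqref{eq:model}. By Echeverr\'ia's theorem this law is stationary. For fixed $I$, $N=(\sum_j2I_j\theta_j^2+|a|^2)^{1/2}$ is a Euclidean norm. It\^o's formula on $[0,1]$ and Theorem~\ref{thm:furst} now show that the conditional mean of $\cL\log N$ is $\Lambda(I)$.
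\end{proof}

\begin{thm}\label{thm:indep}
Assume that~\eqref{eq:G} holds, that the noise is nondegenerate, and that $\kappa=T/\gamma$ is eventually nondecreasing and tends to $+\infty$. Let $(X^\alpha,Y^\alpha)$, $\alpha=1,\dots,n$, solve~\eqref{eq:sys} with the same Brownian motion and with pairwise distinct initial points. Put $Z^\alpha=(X^\alpha-x_\eps,Y^\alpha)$. Then almost surely, for every continuous $\psi$ of polynomial growth,
\[
\lim_{S\to\infty}\frac1S\int_0^S\psi\Big(\frac{Z^1}{\sqrt T},\dots,\frac{Z^n}{\sqrt T}\Big)ds=\int\psi\,d\cG^{\otimes n}.
\]
Since $x_\eps-x^*=o(\sqrt T)$, the same holds with $x^*$ in place of $x_\eps$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:gauss}, it suffices to prove~\eqref{eq:detuned} for each pair $z,z'$ of these trajectories. Put $\tilde a=a/\sqrt{1+|a|^2}$, which lies in the closed unit ball. Every limit measure of $(z,z')$ is a marginal of a limit measure $\mu$ of $(z,z',\tilde a,\xi)$. On this space $w=z'-z$, and $N$ is a continuous function of $(w,\tilde a)$ with values in $[0,\infty]$. The $z$-marginal of $\mu$ is $\cG$. The measure $\mu$ is $\TT$-invariant, by~\eqref{eq:wa} and the proof of Lemma~\ref{lem:inv}, because $\gamma\eta^{-2}\le\gamma\kappa=T\to0$.

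\emph{Step 1: $\mu(N=0)=0$.} Let $\mu_0$ be the restriction of $\mu$ to $\{N=0\}$. There $z'=z$. Also $\langle z_j,\hat w_j\rangle=0$ holds $\mu_0$-a.e., since $\langle\frac12(z_j+z_j'),\hat w_j\rangle=\eta\hat a_j\to0$ along the trajectories.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and equal to $0$ on $[1,\infty)$. For $L\in\mathbb N$ and $\TT$-invariant $\psi\in\mathcal C_c^\infty$, apply~\eqref{eq:zero} to $\chi(L+\log N)\psi(z,\xi)$. The terms containing derivatives of $\chi$ are bounded by $C(1+|z'|)$ and supported in $\{0<N\le e^{1-L}\}$. Letting $L\to\infty$ gives $\int\cL\psi\,d\mu_0=0$. So Lemma~\ref{lem:model} applies to $\mu_0$.

Now take the test function $\Upsilon=-\int_{L+\log N}^\infty\chi$, which is nonpositive. If $\eta$ is nonincreasing on $[s_0,\infty)$, then
\[
\int_{s_0}^S\eta^2\,d\Upsilon=\big[\eta^2\Upsilon\big]_{s_0}^S-\int_{s_0}^S\Upsilon\,d(\eta^2)\le-\eta(s_0)^2\,\Upsilon(s_0).
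\]
Dividing by $S$ and using~\eqref{eq:ito}, we get $\int\cL\Upsilon\,d\mu\le0$. Letting $L\to\infty$ as before gives
\[
\int\Lambda(I)\,d\mu_0=\int\cL\log N\,d\mu_0\le0.
\]
Since $\Lambda>0$, we conclude that $\mu_0=0$.

\emph{Step 2: $\mu(w=0)=0$.} For $0<\rho<1$, consider the test function
\[
\Upsilon=\chi\Big(\frac{|w|}\rho\Big)\frac{\sum_j(Qa)_j\langle iz_j,w_j\rangle}{1+|a|^2}.
\]
It is $\mathcal O^*(1)$, and
\[
\Big|\cL\Upsilon-\chi\Big(\frac{|w|}\rho\Big)\sum_j(Q\tilde a)_j^2\langle z_j,z_j'\rangle\Big|\le C(1+|z|+|z'|)^2\Big(\Big|\chi'\Big(\frac{|w|}\rho\Big)\Big|+\rho^3\Big).
\]
We use~\eqref{eq:zero}, pass to $\mu$, and let $\rho\to0$. Dominated convergence gives
\[
\int_{\{w=0\}}\sum_j(Q\tilde a)_j^2|z_j|^2\,d\mu=0.
\]
All $z_j$ are nonzero $\mu$-a.e., and $Q$ is invertible. So on $\{w=0\}$ we have $\tilde a=0$, and hence $N=0$, almost everywhere. The claim follows from Step 1.

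\emph{Step 3: the frequencies differ.} Fix $j$ and put $\Delta=(Q(I'-I))_j$. By~\eqref{eq:I}, $\Delta$ has drift $\mathcal O^*(1)$, and $d\langle\Delta\rangle=(\mathcal Q+o^*(1))\,ds$ with
\[
\mathcal Q=\sum_{l,l'}Q_{jl}Q_{jl'}c_{ll'}\im w_l\im w_{l'}\ge0.
\]
The function $g_\rho(x)=\rho\sqrt{\rho^2+x^2}$ satisfies $|g_\rho'|\le\rho$, $0\le g_\rho''\le1$ and $g_\rho''(0)=1$. Applying~\eqref{eq:rule} to $g_\rho(\Delta)$ gives $\int g_\rho''(\Delta)\mathcal Q\,d\mu\le C\rho$, where $C$ may depend on the sample but not on $\rho$. Hence $\int_{\{\Delta=0\}}\mathcal Q\,d\mu=0$.

The average of $\mathcal Q$ over $\TT$ is $\frac12\sum_lQ_{jl}^2c_{ll}|w_l|^2$, which is positive whenever $w\ne0$. By Step 2, $\mu(\Delta=0)=0$. This is~\eqref{eq:detuned}.
\end{proof}

\begin{rmk}
Let $\pi$ be a nonatomic law of initial points $\zeta$, and let $\psi$ be bounded and continuous. Expanding the square and using Theorem~\ref{thm:indep} with $n=1,2$, we find that for almost every noise path
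\[
\frac1S\int_0^S\Big|\int\psi\big(Z^\zeta/\sqrt T\big)\,\pi(d\zeta)-\int\psi\,d\cG\Big|^2ds\to0.
\]
Thus one realization of the noise spreads an arbitrarily small cloud of initial points over the whole error distribution.
\end{rmk}

\begin{rmk}
Let $f=g\circ P$ on a Hilbert space, where $P$ is an orthogonal projection of finite rank and $g$ satisfies~\eqref{eq:A}. Then the minimizers form an affine space, and $PX$ solves~\eqref{eq:sys} for $g$ with noise $P\sigma_X$. Our results apply to this component.

If $f$ satisfies~\eqref{eq:A} and is strongly convex, the proofs also apply when the term $\eps X$ is deleted from~\eqref{eq:sys}, with $\varphi_t=f$ and $x_\eps=x^*$. For $\gamma=\delta/t$ this is the stochastic equation of Su, Boyd and Cand\`es.
\end{rmk}

\section{Power laws for the regularization and the noise}\label{sec:power}

We now take $\eps(t)=t^{-r}$ and $\sigma_X(t)=t^{-q}\Sigma$, with $\Sigma$ invertible. The system is
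\[
\begin{cases}
dX=Y\,dt\\
dY=\big(-\delta t^{-r/2}Y-\nabla f(X)-t^{-r}X\big)dt+t^{-q}\Sigma\,dW.
\end{cases}
\]

\begin{thm}\label{thm:power}
Let $f$ satisfy~\eqref{eq:A}. Let $0<r<2$, or let $r=2$ and $\delta>2$. Put $q_k=\frac{rk}{4(k-2)}$, with $q_\infty=\frac r4$.
\begin{enumerate}[(i)]
\item If $q>\frac r4$, then $(X,Y)\to(x^*,0)$ almost surely. If $q>q_k$, then~\eqref{eq:sync} holds. If $\frac r4<q<q_k$, then~\eqref{eq:chaos} holds.
\item Assume~\eqref{eq:G} and $\frac r4<q<\frac r2$. Then the conclusion of Theorem~\ref{thm:indep} holds. If moreover $r<2$, then for every initial point $\zeta$ and every $v_0\ne0$, almost surely
\[
\lim_{t\to\infty}\frac{\log|D\Phi_t(\zeta)v_0|}{t^{b}}=\frac{\bar\Lambda}{b\,\delta^{1/3}},\qquad b=1+\frac r6-\frac{4q}3,\qquad\bar\Lambda=\int\Lambda(I)\,d\cG\in(0,\infty).
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $T=\delta^{-1}t^{-(2q-r/2)}$. This temperature is admissible when $q>\frac r4$ and $q$ is at most slightly larger than $q_3=\frac{3r}4$. Indeed, $\ell=0$ if $r<2$, and $\ell=(2q-1)/\delta$ if $r=2$. For finite $k$, $\kappa$ is a constant multiple of $t^{(k-2)(q_k-q)}$.

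If $q\le q_k$, we use this $T$. If $q>q_k$, we use the temperature of an exponent $q'\in(q_k,q]$ close to $q_k$, and absorb the factor $t^{q'-q}$ into $\Sigma$. Lemma~\ref{lem:conv} and Theorem~\ref{thm:threshold} give the claims.

(ii) Here $\kappa=\delta^{-2}t^{r-2q}$ increases to $+\infty$, so Theorem~\ref{thm:indep} applies. Consider the tangent case with $w=T^{-1/2}D\Psi(Z)D\Phi_tv_0$. Every limit measure of $(z,\xi)$ has $z$-marginal $\cG$. It is $\TT$-invariant and satisfies $\langle z_j,\hat w_j\rangle=0$, as in the proof of Theorem~\ref{thm:indep}. By~\eqref{eq:zero}, it satisfies the remaining hypothesis of Lemma~\ref{lem:model}. So $\bar\Lambda$ is finite and positive, and it is the time average of $\cL\log N$. By~\eqref{eq:ito},
\[
R(S):=\int_0^S\eta^2\,d\log N=\bar\Lambda S+o(S)\quad\text{a.s.}
\]

For $r<2$, the increasing function $\eta^{-2}$ is asymptotic to a multiple of a power of $s$. Hence $S\eta(S)^{-2}=\mathcal O(\int_0^S\eta^{-2}ds)$, and integration by parts gives
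\begin{equation}\label{eq:rate}
\log N(S)-\log N(0)=\int_0^S\eta^{-2}\,dR\sim\bar\Lambda\int_0^S\eta^{-2}\,ds=\bar\Lambda\int_{t_0}^t\kappa^{2/3}\gamma,\qquad S=s(t).
\end{equation}
Here $\kappa^{2/3}\gamma=\delta^{-1/3}t^{b-1}$. Finally, $|w|\le N\le(1+|z|/\eta)|w|$ and $|D\Phi_tv_0|\asymp\sqrt T|w|$. Therefore $\log|D\Phi_tv_0|=\log N+\mathcal O(\log t)$.
\end{proof}

\begin{rmk}
Let $d=1$ and $\Sigma=1$. By scaling, $\Lambda(I)=\Lambda_0(Q^2I/\omega)^{1/3}$, where
\[
\Lambda_0=\frac{\pi}{2^{1/3}\,3^{1/6}\,\Gamma(1/3)^2}\approx0.29
\]
is the constant of Ariaratnam and Xie~\cite{AX}; see also~\cite{B23}. Hence
\[
\bar\Lambda=\Lambda_0\,\Gamma\Big(\frac43\Big)\Big(\frac{Q^2}{2f''(x^*)}\Big)^{1/3},
\]
with $Q$ given by~\eqref{eq:Q}. For example, $f(x)=\log\cosh(x-1)$ has $Q=-\frac14$.
\end{rmk}

In our last result the Tikhonov term has to select a boundary point of the solution set. Let $d=1$, $\Sigma=1$ and $p>2$. Let $f\in\mathcal C^2(\R)$ be convex, with $f''$ bounded and
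\[
f(x)=\tfrac1p(1-x)_+^p\quad\text{for }x\ge0.
\]
The minimizers form the half-line $[1,\infty)$, and $x^*=1$. Put
\[
g:=1-x_\eps,\qquad Z=(u,y):=\Big(\frac{X-x_\eps}{g},\frac{Y-\dot x_\eps}{g^{p/2}}\Big),\qquad\hat T:=\frac{t^{-2q}}{\gamma g^p}.
\]

\begin{thm}\label{thm:halfline}
Let $0<r<2$, $q_0=\frac{r(3p-1)}{4(p-1)}$ and $q_c=\frac{3rp}{4(p-1)}$. If $q>q_0$, then $(X,Y)\to(1,0)$ almost surely.
\begin{enumerate}[(i)]
\item If $q>q_c$, then~\eqref{eq:sync} holds.
\item If $q_0<q<q_c$, the processes $Z/\sqrt{\hat T}$ of runs with distinct initial points are asymptotically independent and Gaussian in the sense of Theorem~\ref{thm:indep}. Moreover, there is a deterministic $C>0$ such that, for all $\zeta$ and all $v_0\ne0$,
\[
\log|D\Phi_t(\zeta)v_0|\sim C\,t^{1-\frac r2+\frac43(q_c-q)}\quad\text{a.s.}
\]
\end{enumerate}
\end{thm}
\begin{proof}
We have $g^{p-1}=\eps(1-g)$, so $g$ is a smooth function of $\eps^{1/(p-1)}$ near $0$. Hence $g\sim t^{-r/(p-1)}$, $t\dot g/g\to-r/(p-1)$ and $\ddot g=\mathcal O(g/t^2)$. With $\hat\gamma:=\gamma g^{1-p/2}$ we obtain
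\[
\hat\gamma\sim\delta g^{1/2},\qquad\hat T\sim\delta^{-1}t^{-2(q-q_0)},\qquad\hat T/\hat\gamma\sim\delta^{-2}t^{2(q_c-q)},\qquad s\asymp t\gamma.
\]
Let $U(u)=\frac1p(1-u)^p+u-\frac1p$. For $|u|\le\frac12$ and large $t$ we have $\varphi_t'(X)=g^{p-1}U'(u)+\eps gu$. In this region $Z$ solves~\eqref{eq:red} with $\hat\gamma$ and $\hat T$ in place of $\gamma$ and $T$, and with
\[
\varrho_s(Z)=\Big(-\frac{\dot g}{\gamma g}\,u,\ -\frac{p\dot g}{2\gamma g}\,y-\frac{\hat\gamma}{\delta^2}\,u+\frac{\gamma\dot g+\ddot g}{\gamma g^{p/2}}\Big).
\]
Thus $D\varrho_s\to0$ and $\varrho_s(0)=o(\hat\gamma)$. We have $U''(0)=p-1$, and~\eqref{eq:Q} gives $Q=-\frac1{24}(p-2)(2p-1)\ne0$. So $U$ satisfies~\eqref{eq:G}.

Next we show that $Z\to0$. Put $\hat\cE=\cE/g^p$, with $\cE$ as in Lemma~\ref{lem:conv}. By convexity, $\hat\cE\ge c\min\{|u|,u^2\}$ for large $t$ and all $u$. We have $|\dot\eps|g/(\gamma g^p)=\mathcal O(1/s)$, $|\dot g|/(\gamma g)=\mathcal O(1/s)$ and $\dot g^2/g^p=\mathcal O(s^{-2})$. Hence~\eqref{eq:energy} gives, for large $s$,
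\[
d\hat\cE\le\big(-c\,\hat\cE+C(\hat T+s^{-2})\big)ds+dM,\qquad d\langle M\rangle\le C\hat T\hat\cE\,ds.
\]
For $q>q_0$, the argument following~\eqref{eq:energy2} yields $\hat\cE\to0$ almost surely. Therefore $Z\to0$, and $(X,Y)\to(1,0)$.

In case (i) take $T=\hat T+\hat\gamma^2$, and in case (ii) take $T=\hat T$. Then~\eqref{eq:P} holds with $\ell=0$ and with $\hat\gamma$ in place of $\gamma$. The shear parameter $\kappa=T/\hat\gamma$ tends to $0$ in case (i). In case (ii) it eventually increases to $+\infty$.

The proofs of Theorem~\ref{thm:threshold}(i), Theorem~\ref{thm:indep} and~\eqref{eq:rate} now apply to $Z$. In the last integral of~\eqref{eq:rate} the factor $\gamma=ds/dt$ is unchanged. Returning from $Z$ to $(X,Y)$ changes the logarithms of differences and tangent vectors by $\mathcal O(\log t)=o(s)$, and the claims follow.
\end{proof}

\begin{rmk}
For $p=3$ and $r=\frac32$, the unstable range is $\frac32<q<\frac{27}{16}$. In this range $\int t^2\|\sigma_X(t)\|^2dt<+\infty$. This integrability condition, familiar from the analysis of accelerated rates under noise, therefore does not ensure stability.
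\end{rmk}

\appendix
\section{Appendix}

We collect the classical results used above. The first is the Birkhoff normal form, with resonances allowed.

\begin{thm}[{\cite[Section 8.3]{AKN}}]\label{thm:birkhoff}
Let $U$ be smooth near $0$, with $\nabla U(0)=0$ and $\nabla^2U(0)=\diag(\omega_j^2)$, $\omega_j>0$. There are $\TT$-invariant real homogeneous polynomials $K_j$ of degree $j\ge3$ with the following property. For each $m\ge3$, a smooth local diffeomorphism $\Psi$ with $\Psi(0)=0$ and $D\Psi(0)=\Psi_0$ carries the field $(y,-\nabla U(u))$ to
\[
i\nabla(H_2+K_3+\dots+K_m+R_m),
\]
where $R_m$ is smooth and its derivatives of order at most $m$ vanish at $0$.
\end{thm}

The second is Furstenberg's theorem on random matrix products.

\begin{thm}[{\cite{F}, \cite[Part A, Chapter III]{BL}}]\label{thm:furst}
Let $g_1,g_2,\dots$ be independent and identically distributed in $SL_{2d}(\R)$, with $\E\log\|g_1\|<\infty$. Suppose that the closed group generated by the support of their law is not compact and preserves no finite union of nonzero proper subspaces. Then
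\[
\Lambda:=\lim_{n\to\infty}\tfrac1n\log\|g_n\cdots g_1\|>0.
\]
Moreover, $\int\E\log(|g_1v|/|v|)\,d\pi(v)=\Lambda$ for every stationary law $\pi$ of the direction and every Euclidean norm.
\end{thm}

In Lemma~\ref{lem:model} we also used two facts on diffusions with smooth coefficients. By the support theorem~\cite{SV}, replacing the Brownian motion in a Stratonovich equation by a smooth control gives a path in the support of the solution. By Echeverr\'ia's theorem~\cite[Theorem 4.9.17]{EK}, a probability measure $\pi$ on a compact manifold is stationary for the diffusion with generator $\cL$ if $\int\cL\psi\,d\pi=0$ for all smooth $\psi$.

\begin{thm}[{\cite[Section 1.3]{Mao}}]\label{thm:mart}
Let $M$ be a continuous local martingale with $M(0)=0$.
\begin{enumerate}[(i)]
\item Let $h=h(0)+A_1-A_2+M$ be nonnegative, where $A_1,A_2$ are continuous, adapted, nondecreasing and vanish at $0$. If $A_1(\infty)<\infty$ a.s., then a.s. $h$ has a finite limit and $A_2(\infty)<\infty$.
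\item Almost surely on the event $\{\int_0^\infty(1+s)^{-2}d\langle M\rangle_s<\infty\}$ we have $M(S)=o(S)$. In particular, this holds if $\langle M\rangle_S=\mathcal O(S)$ a.s. or if $\E\langle M\rangle_S=\mathcal O(S)$.
\end{enumerate}
\end{thm}

\end{document}
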